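# Employing Demand Fluctuations to Let Altruistic Vehicles Learn Near-Optimal Stackelberg Routing from Their Own Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altruistic vehicles are usually configured to minimize a marginal cost. This cost is hard to measure. It also ignores how selfish vehicles reroute, so it can make traffic worse. In this work, we show that when the demand fluctuates, a vehicle's own travel delay can take its place. We consider arbitrary networks with continuous nondecreasing link delays. We assume that all demands scale with a common observed level, and that selfish vehicles reach equilibrium at each level. We first show that the regression slope of level times own delay on the level is exactly the gradient of an averaged social delay, with all selfish rerouting included. We characterize the weightings of own delay under which cost-reducing adjustments from all-selfish traffic never do harm. Subsequently, we give an imitation rule that uses bounded delay readings, unbiased up to an unknown common gain. Suppose the level is continuously distributed over an interval. For any $\varepsilon>0$, with suitable parameters and a large enough fleet, the expected social delay never exceeds the all-selfish delay by more than $\varepsilon$. It eventually stays within $\varepsilon$ of the best that a fully informed central controller of the same fleet can achieve. With static demand, no scheme that observes only the fleet's own links has such guarantees.

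## I. Introduction

Traffic in which every vehicle minimizes its own delay is inefficient [1], [2]. One remedy is Stackelberg routing, in which a central controller routes a fleet while anticipating the reaction of the selfish vehicles [3]. In [4], finding the best such routing is shown to be NP-hard. In [5], the approach is applied to lane choice at weaving ramps. In [6]–[8], a central leader who lacks a full model learns from observations of the followers' equilibrium or of the system objective.

A decentralized remedy is to let each fleet vehicle minimize a cost that includes its marginal effect on others [9]. In [10], this is shown to help on series-parallel networks in which all vehicles can use all routes. In [11], it is shown that with restricted routes, the same design can multiply the social delay by $1+p/2$ for polynomial delays of degree $p$. In [12], network-agnostic link tolls that help on some networks are shown to hurt on others. In [13], conditions for improvement and deterioration are given for a fixed network.

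In [14], Li, Brown and Horowitz study altruistic vehicles at a highway on-ramp. There, enough altruistic vehicles reach the social optimum without coordination. The authors point out a practical obstacle: a vehicle can measure its travel delay, but can hardly measure the delay it imposes on others. They model the latter with an unknown multiplicative error, and choose the altruism level that minimizes the resulting loss.

In this work, we ask how much altruistic vehicles can achieve if they measure only their own delay. With static demand, the loss is unbounded (Theorem 1). We then let all demands scale with a common observed level, and let selfish vehicles equilibrate at each level. The effect of one vehicle on everyone's delay equals the effect of everyone's demand on that vehicle's delay, so the vehicle can measure it. This turns the Stackelberg objective, averaged over levels, into an exact potential for the fleet (Theorem 2). It also determines which weightings of own delay are harmless (Theorem 3). The potential is not convex, so a second question arises: can uncoordinated vehicles with noisy readings find its global minimum without first making traffic worse? Our main result is that a large enough fleet can, in expectation and up to any prescribed error, although convergence may be slow (Theorems 4 and 5). The topology and the share of altruistic vehicles are unrestricted.

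Several ingredients are known. The derivative of the equilibrium potential and the symmetry of equilibrium sensitivities are standard [1], [15], [16]. Comparing two equilibria to obtain a gradient is the idea of equilibrium propagation [17]. In [18], two computed assignments give the gradient for a network design problem. The expression of a regression slope as an average derivative is from [19]. Our learning rule is a Moran process, and it follows the idea of selecting potential minimizers by noise [20], [21]. Payoff-based learning can also optimize the total payoff of the learners [22]. Here the objective includes vehicles that do not take part and whose delays are never observed.

## II. The Model

Let $I$ be a finite set of links or lanes. At link flows $f$, the link delays are $\ell(f)=\nabla F(f)$, where $F:\mathbb R^I\to\mathbb R$ is convex and continuously differentiable. This covers all continuous nondecreasing delays $\ell_i(f_i)$, with $F(f)=\sum_i\int_0^{f_i}\ell_i$. It also allows symmetric monotone interactions between lanes.

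There are finitely many classes of vehicles. Class $k$ has a finite nonempty set $\mathcal P_k$ of routes, each a subset of $I$. Its nominal selfish flow is $b_k\ge0$ and its nominal altruistic flow is $a_k\geq 0$. We choose units so that $0<\sum_k a_k\le1$. A class with a single route, such as on-ramp traffic, is called captive.

An altruistic vehicle of class $k$ either commits to a route or takes the option $*_k$ of driving like a selfish vehicle. Let $A_k:=\mathcal P_k\cup\{*_k\}$, and let $A$ be the disjoint union of these sets. The feasible flow distributions of the fleet are
$$Y:=\Big\{y\in\mathbb R_+^A:\ \sum_{P\in A_k}y_P=a_k\ \text{for all }k\Big\}.$$
Let $y^0\in Y$ put all of $a_k$ on $*_k$. Let $b\in\mathbb R^A_+$ put $b_k$ on $*_k$ and zero elsewhere.

**Definition 1.** A *routing* of $z\in\mathbb R_+^A$ keeps flow $z_P$ on each route $P$ and splits each $z_{*_k}$ over $\mathcal P_k$. It is a *choice equilibrium* if each $z_{*_k}$ uses only routes of least delay in $\mathcal P_k$.

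At a choice equilibrium, let $L_P(z):=\sum_{i\in P}\ell_i(f)$ and $L_{*_k}(z):=\min_{P\in\mathcal P_k}L_P(z)$. Let $V(z)$ be the minimum of $F$ over the routings of $z$. The following lemma is standard, and we prove it in the generality needed.

**Lemma 1.** *A choice equilibrium exists, and $L(z)$ does not depend on which one is taken. The function $V$ is convex and continuously differentiable on $\mathbb R^A_+$, with $\nabla V=L$.*

*Proof.* The equilibrium condition is the first-order condition for minimizing $F$ over the polytope of routings. Thus the equilibria are exactly the minimizers. If $f$ and $f'$ are the link flows of two minimizers, then
$$0=F(f')-F(f)\ge\langle\ell(f),f'-f\rangle\ge0.$$
Hence $f'$, like $f$, minimizes $F-\langle\ell(f),\cdot\rangle$ on $\mathbb R^I$, and so $\ell(f')=\ell(f)$. Equilibria are locally bounded and their limits are equilibria, so $L$ is continuous.

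Now let $f$ and $f'$ be equilibrium flows for $z$ and $z'$. We have $\langle\ell(f),f\rangle=\langle L(z),z\rangle$ and $\langle\ell(f),f'\rangle\ge\langle L(z),z'\rangle$. Using the convexity of $F$, and then exchanging $z$ and $z'$, we obtain
$$\langle L(z),z'-z\rangle\le V(z')-V(z)\le\langle L(z'),z'-z\rangle .$$
Together with the continuity of $L$, this proves the claim. ∎

At *demand level* $t>0$, every flow is multiplied by $t$, and the traffic is at a choice equilibrium of $t(y+b)$. We write
$$L(t,y):=L\big(t(y+b)\big),\qquad J(t,y):=\langle y+b,\,L(t,y)\rangle .$$
The total delay of all vehicles is $tJ(t,y)$, and we call $J$ the *social delay*. The two benchmarks are
$$J_{\rm self}(t):=J(t,y^0),\qquad J_{\rm opt}(t):=\min_{y\in Y}J(t,y).$$
The first is the social delay when all vehicles are selfish. The second is the Stackelberg optimum, which a controller who knows the network and the level $t$ can attain by routing the fleet. The options $*_k$ give this controller no extra power, since it could commit those vehicles to their equilibrium routes.

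Lemma 1 gives two identities, valid for all $y\in\mathbb R^A_+$:
$$\frac{\partial}{\partial t}V\big(t(y+b)\big)=J(t,y),\qquad \nabla_yV\big(t(y+b)\big)=t\,L(t,y). \tag{1}$$

## III. When the Demand Is Static

In this section, we fix $t=1$ and consider delays of the form $\ell_i(f_i)$. A *local scheme* knows the total demand, the fleet's demands and routes, and the delay functions of all links on those routes. It may try any sequence of distributions in $Y$ and observe the exact flows on those links. It then outputs a possibly random $y\in Y$. Such a scheme can compute marginal costs exactly and can coordinate the whole fleet.

**Theorem 1.** *For every $M\ge2$, there are two networks with convex nondecreasing link delays such that every local scheme has either $\mathbb E J(1,y)\ge \frac M2J_{\rm opt}(1)$ on the first, or $\mathbb EJ(1,y)\ge\frac M2J_{\rm self}(1)$ on the second.*

*Proof.* Take four links with
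$$\ell_0=0,\quad \ell_1=M,\quad \ell_2(f_2)=(f_2-\tfrac12)_+,\quad \ell_3(f_3)=(f_3-n-\tfrac12)_+ .$$
One unit of altruistic flow chooses between links 1 and 2. One unit of selfish flow chooses between links 2 and 3. A captive flow $n$ uses link 3, and a captive flow $2M^2-n$ uses link 0. The first network has $n=2M^2$ and the second has $n=0$.

Let $u$ be the altruistic flow not committed to link 1. All of it uses link 2, whose delay is at most $3/2$. At the unique equilibrium, the selfish class puts $(1-u)/2$ on link 2, and links 2 and 3 both have delay $u/2$. The observations do not depend on $n$, so the output $u$ has the same distribution on both networks. Moreover,
$$J(1,y)=M(1-u)+(u+1+n)\,u/2 .$$

- Case (a): $\mathbb Eu\ge1/2$. On the first network, $\mathbb EJ\ge M^2/2$, whereas $u=0$ gives $J_{\rm opt}(1)\le M$.
- Case (b): $\mathbb Eu<1/2$. On the second network, $\mathbb EJ\ge M/2$, whereas $J_{\rm self}(1)=1$. ∎

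Selfish rerouting passes the fleet's impact on to vehicles that the fleet cannot see. Demand fluctuations will reveal those vehicles.

## IV. When No Uncertainty Exists

From now on, the demand level is a nonconstant random variable $T\in[t_{\rm L},t_{\rm U}]$, where $t_{\rm L}>0$. Altruistic vehicles keep their options as $T$ varies. In this section, delays are measured exactly.

**Definition 2.** Let $w(t):=(t-\mathbb ET)/\operatorname{Var}T$. The *altruistic cost* of option $P$ is
$$\tilde L_P(y):=\mathbb E\big[w(T)\,T\,L_P(T,y)\big]. \tag{2}$$

This is the least-squares slope of $TL_P$ against $T$. It involves no link flow and no delay function. Let
$$q(t):=\mathbb E\big[w(T)\mathbf 1\{T>t\}\big],\qquad \bar J(y):=\int_{t_{\rm L}}^{t_{\rm U}}J(t,y)\,q(t)\,dt .$$
Since $w$ is increasing with mean zero, we have $q\ge0$. Also, $\int_{t_{\rm L}}^{t_{\rm U}} q=\mathbb E[w(T)(T-t_{\rm L})]=1$. Thus $\bar J$ is an average of the social delay over demand levels. When $T$ takes two values, $q$ is uniform between them.

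**Theorem 2.** *On every network of Section II, $\bar J$ is continuously differentiable on $\mathbb R_+^A$, and*
$$\nabla\bar J=\tilde L .$$
*In particular, at every minimizer of $\bar J$ over $Y$, each altruistic vehicle uses an option of least altruistic cost.*

*Proof.* By the first identity in (1),
$$V\big(T(y+b)\big)=V\big(t_{\rm L}(y+b)\big)+\int_{t_{\rm L}}^{t_{\rm U}}J(t,y)\mathbf 1\{T>t\}\,dt .$$
Multiply by $w(T)$ and take expectations. Since $\mathbb Ew(T)=0$, Fubini's theorem gives
$$\bar J(y)=\mathbb E\big[w(T)\,V\big(T(y+b)\big)\big]. \tag{3}$$
The function $L$ is continuous and $T$ is bounded, so we may differentiate under the expectation. The second identity in (1) then gives (2). The last claim is the first-order condition for a minimum over $Y$. ∎

**Remark 1.** Suppose $T$ has an absolutely continuous density $p$ that vanishes at the two endpoints and is positive between them. The same proof applies to the weight $w=-(tp)'/(p\,\mathbb ET)$. Then $q=tp/\mathbb ET$, so $\bar J$ is the expected total delay divided by $\mathbb ET$.

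We next ask which other weights are safe. For a bounded measurable $v$, let $\tilde L^v$ be the cost (2) with $v$ in place of $w$. The objective $\bar J$ is unchanged.

**Definition 3.** A *$v$-adjustment* is a continuous, piecewise smooth path $y(s)$ in $Y$ with $\langle\tilde L^v(y),\dot y\rangle\le0$. The weight $v$ is *harmless* if, on every network, every $v$-adjustment starting at $y^0$ satisfies $\bar J(y(s))\le\bar J(y^0)$ for all $s$.

The adjustment condition holds whenever vehicles switch only to options that cost no more. If $v(T)\ge0$ almost surely, no vehicle ever strictly prefers a route to driving selfishly, so we exclude that case.

**Theorem 3.** *Suppose $v(T)<0$ with positive probability. Then $v$ is harmless if and only if $v(T)\ge\beta w(T)$ almost surely for some $\beta>0$.*

*Proof.* Suppose first that $v\ge\beta w$. Let
$$W(t,y):=V\big(t(y+b)\big)-V\big(t(y^0+b)\big).$$
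For $y\in Y$, every link flow that routes $t(y+b)$ also routes $t(y^0+b)$, so $W\ge0$. By (1), the function $\mathbb E[v(T)W(T,y)]$ has gradient $\tilde L^v$. It is zero at $y^0$, and is therefore nonpositive along the adjustment. By (3),
$$\beta\big(\bar J(y(s))-\bar J(y^0)\big)=\beta\,\mathbb E[wW]\le\mathbb E[vW]\le0 .$$

Conversely, suppose $v$ is harmless. Let $\varphi\ge0$ be Lipschitz on $[t_{\rm L},t_{\rm U}]$. Put $\psi(t):=\varphi(t)/t$, extend it continuously by constants outside this interval, and let $c$ exceed its Lipschitz constant. Consider an on-ramp with the increasing delays
$$\ell_1(f_1)=cf_1+\psi(f_1),\qquad \ell_2(f_2)=cf_2 .$$
One unit of flow is captive on lane 1. Another unit, of which a positive fraction is altruistic, chooses between the two lanes.

At $y^0$, it is an equilibrium for the second unit to use lane 2. Hence $t(L_1-L_*)=\varphi(t)$. If $\mathbb E[v\varphi]<0<\mathbb E[w\varphi]$, then by continuity, committing a small flow to lane 1 is a $v$-adjustment. By Theorem 2, it increases $\bar J$, which is a contradiction.

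The convex cone of all pairs $(\mathbb E[v\varphi],\mathbb E[w\varphi])$ is therefore disjoint from $(-\infty,0)\times(0,\infty)$. Separating the two sets gives $\lambda,\beta\ge0$, not both zero, with $\mathbb E[(\lambda v-\beta w)\varphi]\ge0$ for all such $\varphi$. Thus $\lambda v\ge\beta w$ almost surely. Since $w$ is positive with positive probability, $\lambda>0$. Since $v$ is negative with positive probability, $\beta>0$. Dividing by $\lambda$ completes the proof. ∎

The weight $v=(1-\beta)+\beta w$ is the analogue of the altruism level $\beta$ in [14]. By Theorem 3, it is harmless for $0<\beta\le1$. It is not harmless for $\beta>1$, because then $\mathbb Ev<0$.

**Example 1.** In [14], a unit mainline flow has bypassing share $x$. Steadfast vehicles and the on-ramp flow $n_0$ have delay $K^{\rm s}(1-x)+B^{\rm s}$. Bypassing vehicles have delay $K^{\rm b}x+B^{\rm b}$, and the neighboring flow $n_2$ has delay $K_2x+B^{\rm b}$. The selfish share $\Phi$ and the optimal share $\Delta$ satisfy $0<\Phi<\Delta<1$. For $K^{\rm b}>0$, take captive flows $n_0$ and $n':=n_2K_2/K^{\rm b}$ on two lanes with
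$$\ell_1(f_1)=K^{\rm s}(f_1-n_0)+B^{\rm s},\qquad \ell_2(f_2)=K^{\rm b}(f_2-n')+B^{\rm b}.$$
At $t=1$, this reproduces the game of [14], and reproduces its social delay up to a constant. The extension to $t\neq1$ is our assumption.

The social delay $g_t(x)$ is strictly convex in $x$ and affine in $t$. Let $\Phi(t)$ and $\Delta(t)$ be the two shares at level $t$. Let $T=1\pm\eta$, with $\eta$ so small that $0<\Phi(t)<\Delta(t')<1$ for all $t,t'\in[1-\eta,1+\eta]$.

Suppose a flow $u$ commits to bypassing and the rest drives selfishly. Then $x=\max\{u,\Phi(t)\}$. So $\bar J$ is nonincreasing for $u\le\max_t\Phi(t)$, and equals $g_1(u)$ afterwards. By Theorem 2, bypassing costs no more than driving selfishly exactly when $u\le\Delta$. An altruistic fraction $\alpha$ that commits for as long as this holds stops at $u=\min\{\alpha,\Delta\}$. For $\alpha\ge\Delta$, this is exactly the social optimum at $t=1$. Multiplying a vehicle's readings by an unknown positive gain does not change its decision.

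## V. When Uncertainty Exists

Theorem 2 alone does not guarantee an improvement. The function $\bar J$ is not convex, and in Example 1 it is flat for small $u$. Moreover, a vehicle sees single noisy trips and not the expectation (2). In this section, we give a rule that overcomes both difficulties.

The fleet now consists of vehicles that each carry nominal flow $m$, where the numbers $N_k:=a_k/m$ are integers. We consider only classes with $a_k>0$, and put $r_k:=|A_k|$ and $D:=\sum_k(r_k-1)$.

Each vehicle reviews its option at the times of an independent Poisson process of rate 1. A review uses one trip on the current option $P$, at a level $T$ drawn independently of the past. The vehicle sees $T$ and a reading $\hat L$ such that
$$|\hat L|\le L_{\max},\qquad \mathbb E[\hat L\mid T,\text{past}]=e\,L_P(T,y). \tag{4}$$
As in [14], the gain $e\in[e_{\rm L},e_{\rm U}]$ is unknown and common to all vehicles, with $e_{\rm L}>0$. The noise is otherwise arbitrary.

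**Definition 4.** The *imitation rule* with parameters $\tau>0$ and $\delta\in(0,1)$ is as follows.

- At a review, the vehicle abandons its option with probability
$$\frac12\Big(1+\frac m\tau\,w(T)\,T\,\hat L\Big).$$
- A vehicle that abandons its option adopts the option on a uniformly drawn ticket. The pool holds one ticket for each option in $A_k$, and one showing the current option of each other altruistic vehicle of its class.
- Initially, $\lceil\delta N_k\rceil$ vehicles of class $k$ draw options in turn. Each draws from a pool with one ticket per option and one per earlier draw in its class. All other vehicles start at $*_k$.

For small $m$, the displayed probability lies in $[0,1]$. Vehicles exchange no delay measurements. Let $X:=\{y\in\mathbb R^A_+:\|y\|_1\le1\}$ and $G:=\max_{y\in X}\|\tilde L(y)\|_\infty$.

**Theorem 4.** *Fix a network of Section II, the distribution of $T$, and $L_{\max},e_{\rm L},e_{\rm U},\tau,\delta$. Let*
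$$\varepsilon_0:=5\delta G+\frac{\tau}{e_{\rm L}}\Big(\ln3+D\ln\frac1\delta\Big).$$
*There are $m_0>0$ and $c<\infty$ such that, for all $m\le m_0$ and all readings satisfying (4), the flow distribution $y(s)$ under the imitation rule satisfies*

- $\mathbb E\bar J(y(s))\le\bar J(y^0)+\varepsilon_0$ *at all times $s\ge0$;*
- $\mathbb E\bar J(y(s))\le\min_Y\bar J+\varepsilon_0$ *at all times $s\ge c/m$.*

*Proof.* Let $S$ be the set of $y\in Y$ for which $n:=y/m$ is integral. Let $U:=e\bar J/\tau$. By Theorem 2, the oscillation of $U$ on $X$ is at most $\Omega:=2e_{\rm U}G/\tau$. Define
$$Z:=\frac1{|S|}\sum_{y\in S}\exp(-U(y)),\qquad \pi(y):=\frac{\exp(-U(y))}{|S|\,Z}.$$

*Step 1: the process is nearly reversible.* Let $P\ne Q$ be options of class $k$, and let $y'=y-m\mathbf 1_P+m\mathbf 1_Q\in S$. By (4) and Theorem 2, the rate of jumps from $y$ to $y'$, given the past, is
$$R(y,y')=\Gamma(y,y')\big(1+m\,\partial_PU(y)\big),\qquad \Gamma(y,y'):=\frac{n_P(n_Q+1)}{2(N_k+r_k-1)} .$$
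The rates $\Gamma$ are symmetric, and $\sum_{y'}\Gamma(y,y')\le\frac12\sum_kN_k\le\frac1{2m}$. Define the comparison rates
$$R_0(y,y'):=\Gamma(y,y')\exp\big(U(y)-U(y-m\mathbf 1_P)\big).$$
Since $y-m\mathbf 1_P=y'-m\mathbf 1_Q$, the product $\pi(y)R_0(y,y')$ is symmetric.

The gradient of $\bar J$ is uniformly continuous on $X$. Hence $U(y)-U(y-m\mathbf 1_P)=m\,\partial_PU(y)+o(m)$, uniformly in $y$, $P$ and $e$. For small $m$, it follows that
$$|R-R_0|\le\rho R_0\ \text{ with }\rho=o(m),\qquad \sum_{y'}R_0(y,y')\le\frac1m . \tag{5}$$

*Step 2: a spectral gap.* Consider one class, with $N$ vehicles and $r$ options. The generator with rates $\Gamma$, multiplied by $2(N+r-1)$, maps a function $\varphi$ to
$$\sum_{P,Q}n_P(n_Q+1)\big[\varphi(n-\mathbf 1_P+\mathbf 1_Q)-\varphi(n)\big].$$
Let $\varphi$ be a homogeneous polynomial of degree $j$, and expand by Taylor's formula. The terms $n_Pn_Q(\partial_Q-\partial_P)\varphi$ cancel in pairs. Using $\sum_Pn_P=N$, the terms of degree $j$ are
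$$\sum_{P,Q}n_P(\partial_Q-\partial_P)\varphi=N\sum_Q\partial_Q\varphi-rj\varphi,$$
$$\frac12\sum_{P,Q}n_Pn_Q(\partial_Q-\partial_P)^2\varphi=N\sum_Qn_Q\partial_Q^2\varphi-j(j-1)\varphi .$$
Thus, on the state set, the image of $\varphi$ is $-j(j+r-1)\varphi$ plus a polynomial of lower degree. Every function on this finite set is a polynomial, so the generator is triangular with respect to degree. Its spectral gap is therefore at least
$$\frac r{2(N+r-1)}\ge\frac1{2N}\ge\frac m2 .$$

Under $\Gamma$, the classes evolve independently, so the same bound holds on $S$. For any $h:S\to\mathbb R$ with uniform average $\bar h$, this says
$$\frac m2\sum_y(h(y)-\bar h)^2\le\frac12\sum_{y,y'}\Gamma(y,y')\big(h(y')-h(y)\big)^2 .$$
We transfer this inequality to $\pi$ by the argument of [23]. We have $\operatorname{Var}_\pi h\le(\max\pi)\sum_y(h(y)-\bar h)^2$ and $\pi(y)R_0(y,y')\ge\exp(-\Omega)(\max\pi)\Gamma(y,y')$. With $\lambda:=\frac m2\exp(-\Omega)$, we obtain
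$$\lambda\operatorname{Var}_\pi h\le\mathcal E(h):=\frac12\sum_{y,y'}\pi(y)R_0(y,y')\big(h(y')-h(y)\big)^2 . \tag{6}$$

*Step 3: the distribution of $y(s)$.* Let $\mu_s$ be this distribution. Put $h:=\mu_s/\pi$ and $H(s):=\sum_y\pi(y)h(y)^2=1+\operatorname{Var}_\pi h$. The forward equation gives
$$H'=2\sum_{y,y'}\pi(y)R(y,y')\,h(y)\big(h(y')-h(y)\big).$$
With $R_0$ in place of $R$, the right side equals $-2\mathcal E(h)$ by symmetry. By (5) and the inequality $2\xi\zeta\le2\xi^2+\zeta^2/2$, the replacement changes it by at most
$$2\rho\sum_{y,y'}\pi(y)R_0(y,y')\,h(y)\,|h(y')-h(y)|\le\frac{2\rho^2}mH+\mathcal E(h).$$
Since $\rho=o(m)$, we have $2\rho^2/m\le\lambda/2$ for small $m$. Then (6) yields $H'\le-\lambda(H-1)+\lambda H/2$, and so
$$H(s)\le2+H(0)\exp(-\lambda s/2). \tag{7}$$
By Jensen's inequality,
$$\ln H(s)\ge\sum_y\mu_s(y)\ln h(y)=\sum_y\mu_s(y)\ln\big(|S|\mu_s(y)\big)+\mathbb EU(y(s))+\ln Z .$$
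The last sum is a relative entropy, so it is nonnegative. Therefore
$$\mathbb EU(y(s))\le\ln H(s)-\ln Z. \tag{8}$$

*Step 4: the two bounds.* For $x\in S$, fix $\lceil\delta N_k\rceil$ vehicles of each class. Let $S(x)$ be the set of states obtained by reassigning them in all possible ways. Then
$$\frac{|S(x)|}{|S|}=\prod_k\prod_{j=1}^{r_k-1}\frac{\lceil\delta N_k\rceil+j}{N_k+j}\ge\delta^D .$$
Take $m$ so small that $\delta N_k\ge1$ for all $k$. All states of $S(x)$ are then within distance $4\delta$ of $x$ in the 1-norm. Hence $U\le U(x)+\kappa$ on $S(x)$, where $\kappa:=4\delta Ge/\tau$.

The initial draws form a Pólya urn with one starting ticket per option. Thus $\mu_0$ is uniform on $S(y^0)$, and
$$H(0)\le\max_y\frac{\mu_0(y)}{\pi(y)}\le\delta^{-D}Z\max_{y\in S(y^0)}\exp U(y). \tag{9}$$
Since $H(0)\ge1$, (7) gives $H(s)\le3H(0)$. By (8) and (9),
$$\mathbb EU(y(s))\le U(y^0)+\kappa+\ln3+D\ln(1/\delta).$$
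Multiplying by $\tau/e$ proves the first bound.

By (9), we also have $H(0)\le\delta^{-D}\exp\Omega$. Let $c:=4\exp(\Omega)\big(\Omega+D\ln(1/\delta)\big)$. Then (7) gives $H(s)\le3$ for $s\ge c/m$. For small $m$, some $x\in S$ is within distance $\delta$ of a minimizer of $\bar J$ over $Y$. Summing over $S(x)$ gives $Z\ge\delta^D\exp(-U(x)-\kappa)$. By (8),
$$\mathbb EU(y(s))\le U(x)+\kappa+\ln3+D\ln(1/\delta).$$
Since $\bar J(x)\le\min_Y\bar J+\delta G$, the second bound follows. ∎

We now remove the averaging over demand levels. Partition $[t_{\rm L},t_{\rm U}]$ into finitely many intervals of positive length, called *bands*. In the *banded rule*, each vehicle holds one option per band, and uses it when the level lies in that band. A review concerns only the band containing its level. It uses the weight $w$ of the distribution of $T$ conditioned on that band. Let $y^t(s)$ be the fleet's distribution at time $s$ for the band containing $t$. We are ready to give the main result.

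**Theorem 5.** *Consider any network of Section II. Let $T$ have no atoms and have support $[t_{\rm L},t_{\rm U}]$, and let the readings satisfy (4). For every $\varepsilon>0$, there are bands, parameters $\delta$ and $\tau$, and constants $m_0>0$ and $c<\infty$ such that, for all $m\le m_0$ and every $t\in[t_{\rm L},t_{\rm U}]$, the banded rule satisfies*
$$\mathbb E\,J\big(t,y^t(s)\big)\le J_{\rm self}(t)+\varepsilon\quad\text{for all }s\ge0,$$
$$\mathbb E\,J\big(t,y^t(s)\big)\le J_{\rm opt}(t)+\varepsilon\quad\text{for all }s\ge c/m .$$

*Proof.* The function $J$ is uniformly continuous on $[t_{\rm L},t_{\rm U}]\times Y$. Choose the bands so narrow that $J(\cdot,y)$ varies by at most $\varepsilon/3$ on each band, for every $y$. Each band has positive probability and a nonconstant conditional distribution. Its averaged social delay therefore satisfies $|\bar J(y)-J(t,y)|\le\varepsilon/3$ for all $y\in Y$ and all $t$ in the band.

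The options for one band follow the process of Theorem 4, with time slowed by the probability of that band. Choose $\delta$, and then $\tau$, so that $\varepsilon_0\le\varepsilon/3$ in every band. Take the smallest $m_0$ and the largest rescaled $c$ over the bands. In each bound of Theorem 4, replace $\bar J$ by $J(t,\cdot)$ on both sides. This costs at most $2\varepsilon/3$. ∎

According to Theorem 5, uncoordinated vehicles approach the global Stackelberg optimum at all demand levels at once. In particular, they approach the social optimum whenever a central controller of the same fleet could induce it. The form of the rule is the same on every network, but how small its parameters must be depends on the network. There is no conflict with [12], whose mechanisms depend only on a link's delay function and its current flow.

**Remark 2.** A large fleet is needed in (5) because a vehicle's own flow perturbs its reading. This requirement disappears if each unit of flow $m$ is a team that can be split. Let a review consist of a Poisson number of independent trials, with mean $\nu$. In each trial, a uniformly random fraction of the team drives selfishly, and readings $\hat L_P$ and $\hat L_{*_k}$ satisfying (4) are taken at the resulting equilibrium. The trial is declared bad with probability
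$$\frac12+\frac m{\nu\tau}\,w(T)\,T\,(\hat L_P-\hat L_{*_k}),$$
which lies in $[0,1]$ for large $\nu$. The team abandons its option if all trials are bad, including when there are none.

By Theorem 2, the probability of abandoning is $\exp\big(-\nu/2+U(y)-U(y-m\mathbf 1_P+m\mathbf 1_{*_k})\big)$. The process is thus exactly reversible with respect to $\pi$, so $H(s)$ decreases to 1. Start at $y^0$, where $H(0)=1/\pi(y^0)$. Then (8) gives, for every $m$ and $\tau$,
$$\mathbb E\bar J(y(s))\le\bar J(y^0)+\frac\tau{e_{\rm L}}\ln|S|,\qquad \lim_{s\to\infty}\mathbb E\bar J(y(s))\le\min_S\bar J+\frac\tau{e_{\rm L}}\ln|S|,$$
where $\ln|S|\le D\ln(1+1/m)$.

## VI. Conclusion

We showed that altruistic vehicles can do without measuring their impact on others. When all demands scale with an observed level, the response of a vehicle's own delay to that level gives the gradient of the averaged social delay, including selfish rerouting anywhere in the network. A large fleet that imitates on this signal approaches the Stackelberg optimum in expectation, and its expected harm along the way can be made arbitrarily small. With static demand, local information cannot achieve this.

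The results assume that delays derive from a convex potential and that selfish vehicles equilibrate at every demand level. The convergence bound is linear in the fleet size but exponential in $1/\tau$. Asymmetric lane interactions, slowly adapting drivers, and conditions for fast convergence remain open.
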